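# The Detection Boundary of Latin Hypercube Subagging for Variable Selection in Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how weak a mean effect in a Gaussian process (GP) model can be and still be selected by subagging. In the method of Zhao, Amemiya and Hung (2018), the data are cut into $m^d$ blocks, and sparse estimates from $K$ Latin hypercube subsamples of $m$ blocks are averaged. A variable is thus selected as soon as one subsample selects it. We work on an expanding regular grid, with exponentially decaying covariance and blocks of side much larger than $\log m$. An inactive variable may be selected with probability at most $e^{-\ell}$, where $\ell\to\infty$ and $\ell\le m$. For random Latin hypercubes, every $d\ge2$ and every $K$, we find the detection boundary with its sharp constant. The lower bound allows arbitrary estimators on the subsamples. The matching procedures take the other model parameters as known. Once $\log K\ge\ell$, the boundary falls no faster than $(\log K)^{-1/2}$, and it is constant for $K\ge R^m$, where $R=m^{d-2}\ell$. Its square then exceeds that for the complete data by a factor of order $R/\log R$, and no Latin hypercubes chosen independently of the responses do better. An example with independent errors shows that too many subsamples can make the SCAD-based estimator worse.

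*Keywords:* Bagging, Detection boundary, Gaussian process, Latin hypercube design, Lower bound, Model selection

## 1 Introduction

Penalized likelihood is a standard tool for selecting the mean function of a Gaussian process (GP) model (Fan and Li 2001, Chu et al. 2011), but its cost is cubic in the sample size $n$. Zhao et al. (2018) reduce the cost by subagging (Bühlmann and Yu 2002). They fit the model on $K$ subsamples of size $N=n/m^{d-1}$, each made of $m$ blocks placed according to a Latin hypercube design (LHD), and average the fits. Their Theorems 2 and 3 state that the average is sparse and that its nonzero part is within $O_p\{(KN)^{-1/2}\}$ of the complete-data estimator. On this basis the two estimators are described as equally efficient.

Those statements concern fixed coefficients. This article asks whether they can be strengthened to cover the weak effects that a large sample is collected to find. The difficulty is that, barring exact cancellation, an average vanishes only when all its terms do. Each additional subsample gives another chance to find an effect, but it also forces every subsample to be more conservative.

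Related losses are known. Sparse estimators behave poorly near zero (Leeb and Pötscher 2008), and averaging over subsets can improve pointwise risk while harming uniform risk (Banerjee et al. 2019). Voting (Meinshausen and Bühlmann 2010, Chen and Xie 2014) and thresholding after averaging (Lee et al. 2017) restore sparsity by changing the aggregation rule. For independent subsamples, the rule studied here corresponds to Tippett's combination of tests; see Vuursteen et al. (2023) for lower bounds on combining independent tests.

The closest mathematical work concerns Boolean functions. An OR of $K$ tests on disjoint groups of $m$ bits can detect a bias of order $(m\log K)^{-1/2}$ at best (Lee and Viola 2018, Lee 2019). Kane (2014) obtains the factor $\sqrt{\log K}$ for overlapping tests that are monotone in each bit. Boppana (1997) and Amano (2011) bound sensitivity in terms of $m$ alone, and the random formulas of Talagrand (1996) and O'Donnell and Wimmer (2007) show what exponentially many overlapping tests can achieve. These results treat independent bits. Their bounds in terms of $K$ hold up to constant factors and require disjoint or monotone tests.

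LHD subsamples overlap, their blocks are correlated, and a penalized fit with estimated covariance parameters need not be monotone in the responses. We obtain a lower bound that allows all three features, for stationary GPs on an expanding grid under the assumptions in Appendix A. For random LHDs it is attained, constant included, at every $K$ when the other parameters are known. To our knowledge, the boundary and its saturation level are new even for independent errors.

Section 2 gives the model and Section 3 defines the procedures. The main results are in Section 4, two examples are in Section 5, and Section 6 contains a discussion. Assumptions and proofs are collected in the appendices.

## 2 Sparse estimation in Gaussian process models

Fix $d\ge2$. At the $n=l^d$ sites $x\in\{1,\dots,l\}^d$ we observe

$$Y(x)=\mu(x)+\beta u(x)+Z(x),\qquad u(x)=g(x_1/l).\tag{1}$$

Here $\beta$ is the coefficient under examination and $\mu$ is the rest of the mean function. The choice $g(t)=t$ gives the linear effect of the first input. The process $Z$ is a centered stationary GP with covariance function $\gamma$, and $\tau^2=\sum_{h\in\mathbb Z^d}\gamma(h)$. We write $y$ for the response vector, $\Sigma$ for its covariance matrix, and $P_\beta$ for probability under (1).

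Let a subscript $L$ denote restriction to a set of $n_L$ sites. When $\mu$ and $\gamma$ are known, the information, the generalized least squares estimate and its standardized version are

$$I_L=u_L^T\Sigma_L^{-1}u_L,\qquad \tilde\beta_L=\frac{u_L^T\Sigma_L^{-1}(y_L-\mu_L)}{I_L},\qquad W_L=\sqrt{I_L}\,\tilde\beta_L\sim N(\beta\sqrt{I_L},1).$$

The one-step sparse estimate (OSE) of Zou and Li (2008) and Chu et al. (2011) is then

$$\operatorname{sgn}(\tilde\beta_L)\big\{|\tilde\beta_L|-n_L\,p_\lambda'(|\tilde\beta_L|)/I_L\big\}_+,\tag{2}$$

where $p'_\lambda(v)=\lambda\min\{1,(3.7-v/\lambda)_+/2.7\}$ is the derivative of the smoothly clipped absolute deviation (SCAD) penalty. Since $p'_\lambda$ is nonincreasing, (2) vanishes exactly when $|W_L|\le t$, for a cutoff $t$ proportional to $\lambda$. It differs from $\tilde\beta_L$ by at most $t/\sqrt{I_L}$. We describe the tuning by $t$.

## 3 Selection via subagging

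### 3.1 LHD-based block subsamples

Let $l=mb$ and cut the grid into $m^d$ cubic blocks of $k=b^d$ sites. The *slab* $s(B)\in\{1,\dots,m\}$ of a block $B$ is its index in the first coordinate. An LHD is a set of $m$ blocks in which each index occurs once in each coordinate. There are $(m!)^{d-1}$ LHDs, and each contains $N=mk$ observations.

### 3.2 A general class of procedures

We allow any procedure of the following form.

**Step 1:** *Choose LHDs $L_1,\dots,L_K$, and any auxiliary random variables, independently of the responses.*

**Step 2:** *For each $j$, compute an estimate $\hat\beta_j$ from the responses in $L_j$. It may be any measurable function of those responses and of the objects chosen in Step 1. It may use the true $\mu$ and $\gamma$.*

**Step 3:** *Report $\bar\beta=K^{-1}\sum_j\hat\beta_j$. The variable is selected on the event $F=\bigcup_j\{\hat\beta_j\ne0\}$.*

A procedure has *level* $\alpha$ if $P_0(F)\le\alpha$, the probability including the randomness in Step 1. Sparsity with probability tending to one corresponds to $\alpha\to0$, and we write $\ell=\log(1/\alpha)$.

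The class contains the penalized likelihood and one-step subagging estimators of Zhao et al. (2018), with nuisance and tuning parameters fixed in advance or estimated within each subsample. Outside $F$ we always have $\bar\beta=0$. The events $F$ and $\{\bar\beta\neq0\}$ differ only through exact cancellation, which has probability zero for the procedures constructed below.

## 4 Theoretical properties

Put

$$a_s=\frac{\sqrt k\,|g(s/m)|}{\tau},\qquad I_N=\sum_{s=1}^m a_s^2,\qquad R=m^{d-2}\ell,\qquad z_*=\sqrt{2\log R}.$$

To first order, $a_s^2$ is the information in a block of slab $s$, and $I_N$ is the information in a subsample. Define

$$S(\kappa)=\max\Big\{\sum_{s=1}^m a_sz_s:\ 0\le z_s\le z_*,\ \sum_{s=1}^m z_s^2\le2\kappa\Big\},\qquad \beta_K=\int_0^\ell\frac{dx}{S(\log K+x)}.\tag{3}$$

Under (A.1)–(A.4) there are two closed forms. If $\log K=o(m\log R)$, the constraints $z_s\le z_*$ are inactive for large $n$, and

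$$\beta_K=\frac{\sqrt{2(\log K+\ell)}-\sqrt{2\log K}}{\sqrt{I_N}}.\tag{4}$$

The right side of (4) is a lower bound on $\beta_K$ for every $K$. If $K\ge R^m$, the quadratic constraint is inactive, and

$$\beta_K=\beta_\infty:=\frac{\ell}{\sqrt{2\log R}\,\sum_s a_s}.\tag{5}$$

The first theorem shows that effects below $\beta_K$ are missed, whatever is done on the subsamples. Throughout, $\epsilon\in(0,1)$ is fixed and $K=K_n\ge1$ is arbitrary.

**Theorem 1.** *Assume (A.1)–(A.4) and one of the following:*

*(a) the LHDs are independent and uniformly distributed;*

*(b) the LHDs are pairwise disjoint;*

*(c) $(\log K)/m\to\infty$.*

*Then every procedure of level $e^{-\ell}$ satisfies*

$$\sup_{|\beta|\le(1-\epsilon)\beta_K}P_\beta(F)\to0.$$

Next we show that this bound cannot be raised.

**Theorem 2.** *Assume (A.1)–(A.4), let $\mu$ and $\gamma$ be known, and let the LHDs be independent and uniformly distributed. There is a procedure, of level $e^{-\ell}$ for all large $n$, such that*

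$$\inf_{|\beta|\ge(1+\epsilon)\beta_K}P_\beta(\bar\beta\ne0)\to1.$$

*If $\log K=o(m\log R)$, one can use the OSE (2) with the cutoff given by $2K\{1-\Phi(t)\}=e^{-\ell}$, where $\Phi$ is the standard normal distribution function.*

Hence, for every computationally feasible $K$, no other penalty or estimator improves on suitably tuned SCAD to first order. For larger $K$, the boundary is attained by a rule that asks nearly all blocks of a subsample to exceed individual thresholds.

To compare with the complete data, let $\beta_{\rm all}=\{2\ell/(m^{d-1}I_N)\}^{1/2}$ and $c_g=(\int_0^1|g|)^2/\int_0^1g^2$.

**Corollary 1.** *Assume (A.1)–(A.4).*

*(i) For every $K$ and every choice of LHDs in Step 1, a procedure of level $e^{-\ell}$ has $P_\beta(F)\to0$ uniformly in $|\beta|\le(1-\epsilon)\beta_\infty$. Moreover, $\sup_\beta E_\beta(\bar\beta-\beta)^2\ge\{1-o(1)\}\beta_\infty^2$.*

*(ii) With $\mu$ and $\gamma$ known, the complete-data OSE tuned to level $e^{-\ell}$ is nonzero with probability tending to one for $|\beta|\ge(1+\epsilon)\beta_{\rm all}$. Its maximal mean squared error is at most $\{1+o(1)\}\beta_{\rm all}^2$.*

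*(iii) The two boundaries satisfy*

$$\frac{\beta_\infty^2}{\beta_{\rm all}^2}\sim\frac{R}{4c_g\log R}\to\infty.$$

The corollary does not contradict results for fixed $\beta$. It shows that equal efficiency cannot hold uniformly in $\beta$ for any procedure of level $e^{-\ell}$ in this class, even with optimal space-filling LHDs and unlimited computation.

## 5 Examples

### 5.1 Subagging compared with the complete data

Take $g(t)=t$ and $\gamma(h)=\sigma^2\exp(-\sum_i\theta_i|h_i|)$, so that $\tau^2=\sigma^2\prod_i\coth(\theta_i/2)$. Let the level be $m^{-r}$, so that $\ell=r\log m$, and fix $q,r>0$. Table 1 evaluates (4) and (5) for random LHDs.

*Table 1: Asymptotic detection boundaries for a linear effect*

| Data used | Boundary |
|---|---|
| One subsample | $\tau\sqrt{6\ell/N}$ |
| $K=\lceil m^q\rceil$ subsamples | $(\sqrt{1+q/r}-\sqrt{q/r})\,\tau\sqrt{6\ell/N}$ |
| $K\ge R^m$ subsamples | $\tau\ell\sqrt{2/(mN\log R)}$ |
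| Complete data | $\tau\sqrt{6\ell/n}$ |

Polynomially many subsamples improve on a single one by only a constant factor. This includes $K=m^{d-1}$, for which $KN=n$.

### 5.2 Too many subsamples

The boundary $\beta_K$ is nonincreasing in $K$. The performance of the OSE need not be monotone.

**Theorem 3.** *Assume (A.3) and (A.4), let the errors be independent $N(0,\tau^2)$, and let $g\equiv1$. Apply (2) with a common nonrandom cutoff to $K\ge(m!)^d$ independent uniform LHDs. If the procedure has level $e^{-\ell}$, then $P_\beta(F)\to0$ whenever*

$$\beta=o\big(\{\ell/(I_N\log m)\}^{1/2}\big).$$

By Theorem 2, the same estimator with $K=\lceil e^m\rceil$ has boundary at most $\ell/\sqrt{2mI_N}$. Thus, if $\ell=o(m/\log m)$, some effects are found with probability tending to one using $\lceil e^m\rceil$ subsamples and missed with probability tending to one using $(m!)^d$. No choice of the common cutoff at the same level prevents this.

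## 6 Discussion

The loss comes from obtaining sparsity through averaging. Under our assumptions, changing the penalty, the LHDs or $K$ cannot remove it. Weak effects therefore call for a different aggregation rule, such as thresholding the average or voting. Our lower bounds do not apply to those rules, to tuning that uses responses outside the subsample, or to estimates designed to cancel exactly.

Three questions remain. First, when $\log K=O(m)$ and the LHDs overlap heavily by design, Corollary 1 applies but we have not proved the sharper bound $\beta_K$. Second, Theorem 2 takes $\mu$ and $\gamma$ as known, and estimating them on each subsample may add to the loss. Third, fixed-domain asymptotics would require a different analysis.

## Appendix A: Assumptions

(A.1) The covariance $\gamma$ does not depend on $n$, satisfies $|\gamma(h)|\le Ce^{-c|h|}$, and has a strictly positive spectral density $f(\omega)=\sum_h\gamma(h)e^{-ih\cdot\omega}$.

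(A.2) The function $g$ is fixed, continuous on $[0,1]$, and not identically zero.

(A.3) $m\to\infty$ and $b/\log m\to\infty$.

(A.4) $\ell\to\infty$ and $\ell\le m$.

Assumption (A.1) holds for independent errors and for the product exponential covariance with all $\theta_i>0$. Assumption (A.3) makes the interiors of different blocks nearly independent. Assumption (A.4) gives $R\to\infty$ and $R\le m^{d-1}$.

Below, $C$ and $c$ are positive constants depending only on $d$, $g$ and $\gamma$. For a vector $w$ indexed by slabs, $w_B$ means $w_{s(B)}$, and $|w|_p$ is its norm in $\mathbb R^m$. We put $\bar\Phi=1-\Phi$ and $\Lambda=-\log\bar\Phi$, and use the standard bounds $v\le\Lambda'(v)\le v_++1$.

## Appendix B: Preliminary lemmas

We first record properties of $S$. It is nondecreasing. Rescaling a feasible vector in (3), and comparing with constant vectors, gives

$$S(\delta\kappa)\ge\sqrt\delta\,S(\kappa)\quad(0<\delta\le1),\qquad S(\kappa)\asymp\sqrt k\,\min(\sqrt{m\kappa},\,mz_*).\tag{6}$$

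Hence changing each $a_s$ by a uniform $o(\sqrt k)$ changes $\sum_s a_sz_s$ by $o\{S(\kappa)\}$, uniformly over feasible $z$. Since $S(\log K+\delta x)\ge\sqrt\delta\,S(\log K+x)$ and $S$ is nondecreasing, we also have

$$\int_0^{\delta\ell}\frac{dx}{S(\log K+x)}\le\sqrt\delta\,\beta_K,\qquad\int_{(1-\delta)\ell}^{\ell}\frac{dx}{S(\log K+x)}\le\delta\beta_K.\tag{7}$$

Let $u_B$ equal $u$ on the block $B$ and zero elsewhere. For two LHDs, let $J(L,L')$ count the blocks of $L'$ that equal or touch a block of $L$, contact at a corner included. The first lemma handles the spatial dependence.

**Lemma 1.** *Under (A.1)–(A.3), the following hold for large $n$.*

*(i) There are $\bar a_s>0$ with $\max_s|\bar a_s-a_s|=o(\sqrt k)$ such that $\Sigma-\sum_Bu_Bu_B^T/\bar a_B^2$ is positive semidefinite.*

*(ii) Uniformly over LHDs, $I_L\ge\{1-o(1)\}I_N$ and*

$$|\operatorname{corr}(W_L,W_{L'})|\le CJ(L,L')/m+m^{-2}.$$

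*The information in the complete data is at least $\{1-o(1)\}m^{d-1}I_N$.*

*(iii) There are statistics $T_B$, linear in the values of $y-\mu$ on $B$, with unit variance and mean $\beta a'_B$, where $a'_s\ge0$ and $\max_s|a'_s-a_s|=o(\sqrt k)$. Their covariance matrix is $I+\Delta$, and the Frobenius norm of $\Delta$ tends to zero faster than every power of $1/m$.*

*Proof.* The function $f$ is smooth, even and positive, with $f(0)=\tau^2$. Thus $|f-\tau^2|$ and $|1/f-\tau^{-2}|$ are at most $C\sum_j|1-e^{i\omega_j}|^2$. Extend a vector $v$ on the grid by zero, and let $|\nabla v|^2$ be the sum of its squared differences over the edges of $\mathbb Z^d$. Parseval's identity gives

$$v^T\Sigma v=\tau^2|v|^2+O(|\nabla v|^2),\qquad v^T\Sigma^{-1}v\le\tau^{-2}|v|^2+C|\nabla v|^2.\tag{8}$$

For the second bound, write $v^T\Sigma^{-1}v=\sup_w(2w^Tv-w^T\Sigma w)$ and enlarge the supremum to all square-summable $w$ on $\mathbb Z^d$. The result is $(2\pi)^{-d}\int|\hat v|^2/f$. Since $g$ is uniformly continuous and $b\to\infty$, we have, uniformly in $B$,

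$$|u_B|^2=\tau^2a_B^2+o(k),\qquad|\nabla u_B|^2=o(k).$$

(i) An edge meets at most two blocks. For $v=\sum_Bc_Bu_B$, (8) therefore gives $v^T\Sigma^{-1}v\le\sum_Bc_B^2\bar a_B^2$, where $\bar a_s^2=a_s^2+\eta_nk$ for some positive $\eta_n\to0$. The matrix $V$ with columns $u_B/\bar a_B$ thus satisfies $V^T\Sigma^{-1}V\preceq I$, which is equivalent to $VV^T\preceq\Sigma$.

(ii) The information bounds follow from $I_L\ge|u_L|^4/(u_L^T\Sigma_Lu_L)$ and (8). For the correlation we use the conjugation argument of Combes and Thomas (1973). We have $\Sigma_L\succeq(\min f)I$. Fix a site $x_0$ of $L$. Conjugation by $\operatorname{diag}(e^{\delta|x-x_0|})$ changes $\Sigma_L$ in operator norm by at most $\sum_h|\gamma(h)|(e^{\delta|h|}-1)$. This is below $\frac12\min f$ for a small fixed $\delta$. The conjugated inverse is then bounded, so $|\Sigma_L^{-1}(x,x_0)|\le Ce^{-\delta|x-x_0|}$.

The entries of $\Sigma_L^{-1}u_L$ are consequently bounded. Since $I_L\ge cN$,

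$$|\operatorname{corr}(W_L,W_{L'})|\le\frac CN\sum_{x\text{ in }L}\ \sum_{x'\text{ in }L'}|\gamma(x-x')|\le\frac{CJ(L,L')}{m}+Ce^{-cb}.$$

The last term is at most $m^{-2}$ by (A.3).

(iii) Remove a margin of width $b_0=\lceil\sqrt{b\log m}\rceil=o(b)$ from each block. Let $T_B$ be the standardized sum of $y-\mu$ over the remaining cube, signed so that $a'_B\ge0$. By (8), the sum has variance $\{1+o(1)\}\tau^2k$, which gives the claim about $a'_s$. Different statistics have covariance at most $Ce^{-cb_0}$ in absolute value, and $b_0/\log m\to\infty$. □

The next lemma shows that random LHDs overlap little.

**Lemma 2.** *If $L$ is a fixed LHD, $L'$ is uniform and $A\ge1$, then $EA^{J(L,L')}\le\exp(CAm^{2-d})$.*

*Proof.* In each slab, at most $3^d$ blocks equal or touch a block of $L$. Any $r$ given blocks in different slabs belong to $L'$ with probability at most $\{(m-r)!/m!\}^{d-1}\le(e/m)^{r(d-1)}$. Hence $E\binom Jr\le(Cm^{2-d})^r/r!$. Now use $A^J=\sum_r\binom Jr(A-1)^r$. □

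The main step is to bound how fast the probability of a union can respond to a shift in the mean.

**Lemma 3.** *Let $\xi_B$ be independent standard normal variables and let $L_1,\dots,L_K$ be fixed LHDs. Let $F_j$ be any event determined by $(\xi_B)_{B\in L_j}$, and suppose that $F=\bigcup_jF_j$ has probability $e^{-H}\in(0,1)$. For $w\in[0,\infty)^m$, put $D(w)=E(\sum_Bw_B\xi_B\mid F)$.*

*(i) For every $z\ge0$,*

$$D(w)\le(z+1)|w|_1+|w|_\infty\big\{H+C(m^de^{-z^2/2}H)^{1/2}\big\}.$$

*(ii) $D(w)\le|w|_2\{2(\log K+m\log2+H)\}^{1/2}$.*

*(iii) Let $w\ne0$ and $t=\{2(\log K+H)\}^{1/2}$. For any $A\ge1+\exp\{t^2|w|_\infty^2/(2|w|_2^2)\}$, put $\Omega=K^{-2}\sum_{i\ne j}A^{\#(L_i\cap L_j)}$, where $\#$ counts blocks. Then*

$$D(w)\le|w|_2\{t+t^{-1}\log(1+\Omega)\}.$$

*Proof.* On $F$, let $\mathcal C$ be the intersection of those $L_j$ for which $F_j$ occurs. The event $F\cap\{B\notin\mathcal C\}$ is the union of the $F_j$ with $B\notin L_j$, so it is independent of $\xi_B$. Therefore, for every integrable $\varphi$ with $E\varphi(\xi_B)=0$,

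$$E\Big\{\sum_Bw_B\varphi(\xi_B)\,\Big|\,F\Big\}=E\Big\{\sum_{B\in\mathcal C}w_B\varphi(\xi_B)\,\Big|\,F\Big\}.\tag{9}$$

This is a signed form of the familiar observation that a pivotal variable of a Boolean disjunction belongs to every satisfied term. We also use Jensen's inequality in the form

$$E(V\mid F)\le H+\log E(1_Fe^V).\tag{10}$$

(i) Write $\xi=\varphi_1(\xi)+\varphi_2(\xi)$, where $\varphi_2(\xi)=(\xi-z)_+-E(\xi-z)_+$. Both parts are centered, and $\varphi_1\le z+1$. Since $\mathcal C$ has at most one block in each slab, (9) bounds the contribution of $\varphi_1$ by $(z+1)|w|_1$.

For $0\le\lambda\le1$ and $U=(\xi-z)_+$,

$$\log Ee^{\lambda\varphi_2(\xi)}\le E(e^{\lambda U}-1-\lambda U)\le\tfrac12\lambda^2E(U^2e^U)\le C\lambda^2e^{-z^2/2}.$$

By (10) and independence, $\varphi_2$ contributes at most $|w|_\infty(H/\lambda+C\lambda m^de^{-z^2/2})$. Minimizing over $0<\lambda\le1$ proves (i).

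(ii) By (9) and (10), for every $\lambda>0$,

$$\lambda D(w)\le H+\log\sum_G\exp\Big(\frac{\lambda^2}2\sum_{B\in G}w_B^2\Big),\tag{11}$$

where $G$ ranges over the possible values of $\mathcal C$. There are at most $K2^m$ values, and each has $\sum_{B\in G}w_B^2\le|w|_2^2$. Optimizing over $\lambda$ proves (ii).

(iii) Each $G$ is either one of the $L_j$ or a subset of some $L_i\cap L_j$ with $i\neq j$. With $\lambda=t/|w|_2$, the sum in (11) is at most

$$Ke^{t^2/2}+\sum_{i\ne j}\ \prod_{B\in L_i\cap L_j}(1+e^{\lambda^2w_B^2/2})\le Ke^{t^2/2}+K^2\Omega\le Ke^{t^2/2}(1+\Omega).$$

Hence $\lambda D(w)\le t^2+\log(1+\Omega)$. □

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By Lemma 1(i), the data can be represented as

$$y=\mu+Z_0+\sum_B\frac{u_B}{\bar a_B}X_B,\qquad X_B=\beta\bar a_B+\xi_B.$$

Here the $\xi_B$ are independent standard normal variables, and $Z_0$ is an independent centered Gaussian vector whose law does not involve $\beta$. Condition on $Z_0$ and on all objects of Step 1. Then $\{\hat\beta_j\ne0\}$ is determined by $(X_B)_{B\in L_j}$.

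Let $\pi(\beta)$ be the conditional probability of $F$. Either $\pi\equiv0$, in which case there is nothing to bound, or $\pi$ is positive and smooth. In the latter case put $H(\beta)=-\log\pi(\beta)$. Differentiating the normal density gives $-H'(\beta)=D(\bar a)$, with the events viewed as functions of $\xi$ at that value of $\beta$. Lemma 3 also applies to $-\xi$, so its bounds hold for $|H'(\beta)|$.

Fix $\delta>0$ with $\delta+\sqrt\delta<\epsilon$. We claim that, with probability tending to one over the LHDs,

$$|H'(\beta)|\le\{1+o(1)\}\,S\{\log K+H(\beta)\}\quad\text{whenever }\delta\ell\le H(\beta)\le\ell,\tag{12}$$

where the $o(1)$ is nonrandom and uniform. By passing to subsequences, it suffices to consider two cases.

*Case 1: $\log K=O(m)$.* Here (a) or (b) holds. Apply Lemma 3(iii) with $w=\bar a$. Since $t^2=O(m)$ and $|\bar a|_\infty^2/|\bar a|_2^2=O(1/m)$, we can take $A$ to be a constant. Under (a), Lemma 2 gives $E\Omega=O(1)$. Under (b), $\Omega\le1$. Thus $\Omega\le\ell$ with probability tending to one. Then $\log(1+\Omega)=o(t^2)$, because $t^2\ge2\delta\ell$. Finally, $|\bar a|_2\sim|a|_2$, and $|a|_2t=S(\log K+H)$ for large $n$ because $z_*\to\infty$. This proves (12).

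*Case 2: $\kappa:=\log K$ satisfies $\kappa/m\to\infty$.* We split $\bar a=w'+w''$. If $\kappa\ge m\log R$, set $z_s=z_*$, $w'=\bar a$ and $w''=0$. Otherwise, choose $c_0>0$ so that $z_s=z_*\min(1,\bar a_s/c_0)$ satisfies $|z|_2^2=2\kappa$, and set $w'_s=(\bar a_s-c_0)_+$ and $w''_s=\min(\bar a_s,c_0)$.

In both situations $z$ is feasible in (3), $z_s=z_*$ wherever $w'_s>0$, and $w''$ is a multiple of $z$. Hence

$$z_*|w'|_1+\sqrt{2\kappa}\,|w''|_2=\sum_s\bar a_sz_s\le\{1+o(1)\}S(\kappa).$$

Now $H\le\ell\le m$ and $m^de^{-z_*^2/2}H\le m^d\ell/R=m^2$. Parts (i) and (ii) of Lemma 3 therefore give

$$D(w')\le z_*|w'|_1+O(m\sqrt k),\qquad D(w'')\le\{1+o(1)\}\sqrt{2\kappa}\,|w''|_2.$$

By (6), $m\sqrt k=o\{S(\kappa)\}$. Since $D$ is linear and $S$ is nondecreasing, (12) follows.

It remains to integrate. The level condition gives $E\pi(0)\le e^{-\ell}$, so $H(0)\ge(1-\delta)\ell$ except with probability at most $e^{-\delta\ell}$. Suppose that this and (12) hold, and that $\pi(\beta)\ge e^{-\delta\ell}$. Then $H$ crosses $[\delta\ell,(1-\delta)\ell]$ between $0$ and $\beta$. By (12) and (7),

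$$\{1+o(1)\}|\beta|\ge\int_{\delta\ell}^{(1-\delta)\ell}\frac{dx}{S(\log K+x)}\ge(1-\delta-\sqrt\delta)\beta_K.$$

For large $n$ this excludes $|\beta|\le(1-\epsilon)\beta_K$. Uniformly in that range, $P_\beta(F)=E\pi(\beta)\le2e^{-\delta\ell}+o(1)$. □

**Proof of Corollary 1.** For (i), add subsamples whose estimates are identically zero until $K\ge R^m$. This leaves $F$ unchanged, and Theorem 1(c) applies with $\beta_K=\beta_\infty$. The mean squared error of the original average is at least $\beta^2\{1-P_\beta(F)\}$. Take $\beta=(1-\epsilon)\beta_\infty$ with $\epsilon$ arbitrarily small.

For (ii), the cutoff is $t=\bar\Phi^{-1}(e^{-\ell}/2)\sim\sqrt{2\ell}$. With $L$ the whole grid, $W_L\sim N(\beta\sqrt{I_L},1)$, and the root mean squared error of (2) is at most $(1+t)/\sqrt{I_L}$. Both claims now follow from Lemma 1(ii).

Part (iii) follows from (5) and $|a|_1^2\sim c_gmI_N$. □

## Appendix D: Proof of Theorem 2

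We give one construction for $\log K=o(m\log R)$ and another for $(\log K)/m\to\infty$. For a general sequence, use the first when $\log K\le m\sqrt{\log R}$ and the second otherwise. Both are symmetric in the sign of $\beta$, so we consider $\beta>0$.

### D.1 The OSE when $\log K=o(m\log R)$

The union bound gives level $e^{-\ell}$. Adding $ru$ to $y$ adds $r$ to each $\tilde\beta_L$. Thus $\bar\beta$ is nondecreasing in $r$, and strictly increasing near any point of $F$. Each line parallel to $u$ therefore meets $F\cap\{\bar\beta=0\}$ at most once, so this event has probability zero. It suffices to show that $P_\beta(F)\to1$.

First take $\beta=0$ and condition on the LHDs. Put $p=1/(2K)$, define $t_1$ by $\bar\Phi(t_1)=p$, and let

$$M=\max_jW_{L_j},\qquad\mathcal N=\#\{j:W_{L_j}>t_1\}.$$

Then $E\mathcal N=1/2$. By Gaussian hypercontractivity (Nelson 1973), two jointly normal standard variables with correlation $\rho$ both exceed $t_1$ with probability at most $p^{2/(1+|\rho|)}\le p^{2-2|\rho|}$. Since $\log K=O(m\log m)$, Lemma 1(ii) gives

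$$E\mathcal N^2\le\frac12+\frac{O(1)}{K^2}\sum_{i\ne j}A^{J(L_i,L_j)},\qquad A=(2K)^{2C/m}=R^{o(1)}.$$

By Lemma 2, the average of this bound over the LHDs is at most $O(1)\exp(C\ell A/R)=e^{o(\ell)}$. Markov's inequality and the Cauchy–Schwarz inequality show that, with probability tending to one over the LHDs,

$$P(M>t_1)\ge(E\mathcal N)^2/E\mathcal N^2\ge e^{-o(\ell)}.$$

We raise this probability by concavity, as in Paouris and Valettas (2018). The inequality of Ehrhard (1983) implies that $G(v)=\Phi^{-1}\{P(M\le v)\}$ is concave whenever $M$ is a convex function of a Gaussian vector. Here $G(t)\ge\Phi^{-1}(1-e^{-\ell})\sim\sqrt{2\ell}$, while $G(t_1)\le o(\sqrt\ell)$. With $\epsilon'=\epsilon/2$,

$$G\{t_1-\epsilon'(t-t_1)\}\le(1+\epsilon')G(t_1)-\epsilon'G(t)\to-\infty.$$

Hence $M>t-(1+\epsilon')(t-t_1)$ with probability tending to one.

We have $\Lambda(t_1)=\log(2K)$ and $\Lambda(t)=\log(2K)+\ell$. Also $\Lambda'\ge c\sqrt\Lambda$ on $[0,\infty)$, and $\Lambda'\sim\sqrt{2\Lambda}$ at infinity. A change of variables gives

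$$t-t_1\le\{1+o(1)\}\int_0^\ell\frac{dx}{\sqrt{2(\log K+x)}}=\{1+o(1)\}\beta_K\sqrt{I_N},$$

because the range $x\le\sqrt\ell$ contributes a vanishing fraction by (7). If $\beta\ge(1+\epsilon)\beta_K$, then by Lemma 1(ii) every $W_{L_j}$ is shifted upward by at least $(1+\epsilon')(t-t_1)$ for large $n$. Their maximum therefore exceeds $t$ with probability tending to one.

### D.2 Block thresholds when $(\log K)/m\to\infty$

This construction adapts the random formulas of Talagrand (1996) and O'Donnell and Wimmer (2007) to rare Gaussian exceedances on LHDs.

Let $\kappa=\log K$ and let $z$ attain $S(\kappa)$. For a small fixed $\delta>0$, set

$$m'=\lfloor(1-\delta)m\rfloor,\qquad\zeta_s=(1-\delta)z_s,\qquad p_0=\prod_{s\le m'}\bar\Phi(\zeta_s),\qquad\vartheta=\frac{e^{-\ell}}{4Kp_0}.$$

For large $n$ we have $-\log p_0\le m+\sqrt{2m\kappa}+(1-\delta)^2\kappa\le\kappa$, so $\vartheta\le1$.

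Say that a block *passes* if $T_B>\zeta_B$, with $T_B$ from Lemma 1(iii). An LHD passes if its blocks in the first $m'$ slabs all pass. Subsample $j$ tosses an independent coin with success probability $\vartheta$. It reports $\tilde\beta_{L_j}$ if the coin succeeds and $L_j$ passes, either for the statistics $T_B$ or for the statistics $-T_B$. Otherwise it reports zero. A nonempty sum of the $\tilde\beta_{L_j}$ is a nonconstant affine function of $y$, so exact cancellation has probability zero.

*Level.* Let $\eta$ be the operator norm of $\Delta$. Under $P_0$, the density of the $m'$ statistics in an LHD is at most $\{(1+\eta)/(1-\eta)\}^{m/2}$ times the $N(0,(1+\eta)I)$ density. Since $\zeta_s^2=O(\log m)$ and $\eta\, m\log m\to0$, the LHD passes with probability at most $\{1+o(1)\}p_0$. Thus $P_0(F)\le\{2+o(1)\}K\vartheta p_0\le e^{-\ell}$ for large $n$.

*Power.* Since $a'_s\ge0$, increasing $\beta$ only helps blocks to pass. We may therefore take $\beta=(1+\epsilon)\beta_K$. We may also treat the $T_B$ as independent: by Lemma 1(iii) and Pinsker's inequality, this changes their joint law by $o(1)$ in total variation.

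Let $p_s=\bar\Phi(\zeta_s-\beta a'_s)$. By (6) and $\ell=o(\kappa)$, we have $\beta_K\sim\ell/S(\kappa)$. Hence $\max_s\beta a'_s=o(\ell/m)$. The slabs $s>m'$ contribute at most $C\sqrt\delta\,S(\kappa)$ to $\sum_sa_sz_s$, by (6) and the Cauchy–Schwarz inequality. Using $\Lambda'(v)\ge v$,

$$\log\frac{\prod_{s\le m'}p_s}{p_0}\ge\sum_{s\le m'}\beta a'_s(\zeta_s-\beta a'_s)\ge(1+\epsilon)(1-\delta-C\sqrt\delta)\ell-o(\ell).$$

For small $\delta$ and large $n$, the right side is at least $(1+\epsilon/2)\ell$. Therefore

$$K\vartheta\prod_{s\le m'}p_s\ge\tfrac14e^{\epsilon\ell/2}.\tag{13}$$

Let $Q$ be the proportion of all LHDs that pass. Given the data, selection fails with probability at most $\exp(-K\vartheta Q)$. By (13), it suffices to prove that, with probability tending to one,

$$Q\ge\tfrac12e^{-\epsilon\ell/4}\prod_{s\le m'}p_s.\tag{14}$$

We use the sequential counting device of Rasmussen (1994). Visit the slabs $s=1,\dots,m'$ in order. In slab $s$, exactly $n_s=(m-s+1)^{d-1}$ blocks share no index with the blocks already chosen. Let $q_s$ be the fraction of these that pass. Choose uniformly among the passing ones, or among all $n_s$ if none passes.

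Given the data, a sequence of passing blocks is chosen with probability $\prod_s(n_sq_s)^{-1}$. Its probability under a uniform LHD is $\prod_sn_s^{-1}$. Hence

$$Q=E\Big(\prod_{s\le m'}q_s\,\Big|\,\text{data}\Big).\tag{15}$$

The statistics in slab $s$ are independent, identically distributed, and independent of all earlier choices. Unconditionally, the variables $n_sq_s$ are thus independent and binomial with parameters $n_s$ and $p_s$. For large $n$ we have $p_s\ge\bar\Phi\{(1-\delta)z_*\}\ge R^{\delta-1}$, and so

$$n_sp_s\ge\nu:=\delta^{d-1}mR^\delta/\ell\ge\delta^{d-1}m^\delta.$$

The last inequality uses $R\ge\ell$ and $\ell\le m$.

Put $v_s=q_s/p_s-1$. By the Chernoff bound, all $v_s\ge-1/2$ except with probability at most $me^{-\nu/8}\to0$. The $v_s$ are independent and centered, with $\sum_sEv_s^2\le m/\nu=o(\ell)$. Since $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, it follows that

$$P\Big(\prod_{s\le m'}q_s\ge e^{-\epsilon\ell/4}\prod_{s\le m'}p_s\Big)\to1.$$

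The conditional probability of this event given the data is then at least $1/2$ with probability tending to one. Together with (15), this proves (14). □

## Appendix E: Proof of Theorem 3

In this example $W_L=\beta\sqrt{I_N}+m^{-1/2}\sum_{B\in L}\xi_B$, with independent standard normal $\xi_B$. Let $M(\xi)=\max_L\sum_{B\in L}\xi_B$, the maximum being over all LHDs. This is the value of a Gaussian assignment problem. We combine a greedy bound, used for $d=2$ by Mordant and Segers (2021), with the perturbation method of Chatterjee (2019).

Some LHD is missing from the sample with probability at most $(m!)^{d-1}e^{-m!}\to0$. For large $n$, the level condition therefore gives $P(M>\sqrt m\,t)\le2e^{-\ell}$. By symmetry,

$$P_\beta(F)\le2P(M>\sqrt m\,t-h),\qquad h=|\beta|\sqrt{mI_N}=o\{(m\ell/\log m)^{1/2}\}.\tag{16}$$

Define $z_0$ by $\bar\Phi(z_0)=m^{1-d}$, so that $z_0\asymp\sqrt{\log m}$. Choosing the largest compatible block slab by slab shows that $EM\ge\sum_{j=1}^mEV_j$, where $V_j$ is the maximum of $j^{d-1}$ independent standard normal variables. For $0\le x\le z_0$, the bound $\Lambda'(v)\ge v$ gives

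$$P(V_j\le z_0-x)\le\exp\{-(j/m)^{d-1}e^{z_0x/2}\}.$$

Also $E(-V_j)_+\le2^{1-j}$. Integration yields $z_0-EV_j\le C\{1+\log(m/j)\}/z_0+2^{1-j}$, and summing gives $EM\ge mz_0-Cm/z_0$.

For a maximizing LHD $L^*$,

$$\sum_{B\in L^*}(z_0-\xi_B)_+\le mz_0-M+\sum_B(\xi_B-z_0)_+.$$

The right side has mean at most $Cm/z_0$, because $E(\xi_B-z_0)_+\le\bar\Phi(z_0)/z_0$. Fix $A>0$. By Markov's inequality, except with probability $C/A$, at least half of the blocks of $L^*$ have $\xi_B\ge z_0-A/z_0$.

Set $\eta=2z_0h/m$, so that $m\eta^2=o(\ell)$, and define

$$\chi(v)=\eta\min\big[1/z_0,\ \{v-z_0+(A+1)/z_0\}_+\big],\qquad\xi'_B=\xi_B+\chi(\xi_B).$$

On the event just described, $M(\xi')\ge M(\xi)+h$. By a change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of the law of $\xi'_B$ from $N(0,1)$ is

$$E\{\chi'-\log(1+\chi')+\chi^2/2\}\le\eta^2\,\bar\Phi\{z_0-(A+1)/z_0\}\le C_A\eta^2m^{1-d},$$

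where $\chi$ and $\chi'$ are evaluated at $\xi_B$ and $C_A$ depends only on $A$. The divergence for all $m^d$ blocks is thus $o(\ell)$.

For any event $\mathcal E$, the entropy inequality gives $P'(\mathcal E)\le\{\mathrm{KL}(P'\|P)+\log2\}/\log\{1/P(\mathcal E)\}$. Consequently,

$$P\{M(\xi')>\sqrt m\,t\}\le\frac{o(\ell)+\log2}{\ell-\log2}\to0.$$

Hence $\limsup P(M>\sqrt m\,t-h)\le C/A$. Let $A\to\infty$ and apply (16). □

## References

Amano, K. (2011). Tight bounds on the average sensitivity of k-CNF. *Theory of Computing*, 7, 45–48.

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics*, 47, 720–757.

Boppana, R. B. (1997). The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63, 257–261.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Annals of Statistics*, 30, 927–961.

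Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47, 2140–2171.

Chen, X. and Xie, M. (2014). A split-and-conquer approach for analysis of extraordinarily large data. *Statistica Sinica*, 24, 1655–1684.

Chu, T., Zhu, J. and Wang, H. (2011). Penalized maximum likelihood estimation and variable selection in geostatistics. *Annals of Statistics*, 39, 2607–2625.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 251–270.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 281–301.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. *Proceedings of STOC 2014*. arXiv:1309.2987.

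Lee, C. H. (2019). Fourier bounds and pseudorandom generators for product tests. arXiv:1902.02428.

Lee, C. H. and Viola, E. (2018). The coin problem for product tests. *ACM Transactions on Computation Theory*, 10(3).

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *Journal of Machine Learning Research*, 18(5), 1–30.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142, 201–211.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society: Series B*, 72, 417–473.

Mordant, G. and Segers, J. (2021). Maxima and near-maxima of a Gaussian random assignment field. *Statistics and Probability Letters*, 173. arXiv:2004.14722.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12, 211–227.

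O'Donnell, R. and Wimmer, K. (2007). Approximation by DNF: examples and counterexamples. *Proceedings of ICALP 2007*, 195–206.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 46, 1441–1454.

Rasmussen, L. E. (1994). Approximating the permanent: a simple approach. *Random Structures and Algorithms*, 5, 349–361.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16, 243–258.

Vuursteen, L., Szabó, B., van der Vaart, A. and van Zanten, H. (2023). Optimal testing using combined test statistics across independent studies. arXiv:2310.19541.

Zhao, Y., Amemiya, Y. and Hung, Y. (2018). Efficient Gaussian process modeling using experimental design-based subagging. *Statistica Sinica*, 28, 1459–1479.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics*, 36, 1509–1533.
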